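# A ONE-PASS TRUST REGION FORM OF LSQR WITH ASYMPTOTICALLY MINIMAL STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many vectors must be carried through a single run of LSQR if, at the end of the run, one wants the trust region least squares step for a radius given in advance. The difficulty is that the damping parameter belonging to that radius is not known until the run is over.

A method is presented which carries $p$ vectors besides those of the bidiagonalization, where $p\geqslant14$ is even. In exact arithmetic it reproduces the best step in the Krylov subspace with relative error at most $2(13/p)^p$. The bound does not depend on the dimensions, the condition number, the radius or the number of iterations.

We also show that a deterministic method which only combines vectors linearly, and makes no extra products with the transposed Jacobian, cannot guarantee an error smaller than $p^{-p}e^{-O(p)}$ with $p$ vectors. The storage needed by such methods for accuracy $\varepsilon$ is therefore asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ vectors.

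## 1. Introduction

This paper deals with the linear subproblem of the Levenberg-Marquardt method when the Jacobian $J$ is so large that only products with it, and a modest number of vectors, can be afforded. Wright and Holt [15] solve this subproblem inexactly by the algorithm LSQR of Paige and Saunders [12]. They point out that one run of LSQR serves several values of the damping parameter $\lambda$, at a price of two vectors for each value, and their method controls $\lambda$ directly. In their closing discussion they consider a trust region instead, with the reservation that LSQR would then probably have to be run more than once per step.

Taken together, these remarks raise a question. *How much storage takes the place of the second run?* The value of $\lambda$ which fits a given radius emerges only at the last iteration, when the basis vectors have been discarded. It can be any nonnegative number, so one might expect the answer to grow with the condition number of $J$ or with the length of the run.

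The existing methods avoid the difficulty in several ways. Steihaug [13] and Toint [14] stop at the boundary of the trust region. This needs little storage, and for convex problems Yuan [16] showed that it obtains at least half of the optimal decrease. Gould, Lucidi, Roma and Toint [8], and for least squares Cartis, Gould and Toint [4], find the best step in the Krylov subspace, but they either store the basis or generate it again. Restarted methods, such as that of Zhang and Shen [17], limit the storage by giving up the full Krylov subspace.

Closest to our approach are the methods which treat many shifts at once, such as that of Frommer and Maass [7]. Dussault and Orban [6] apply this idea to cubic regularization, with a fixed grid of 31 shifts. Casulli and Simunec [5] compress the Lanczos basis during the run, with an error governed by rational approximation of a prescribed function. Al Daas and Gould [1], using a bound of Beckermann and Townsend [2], show that in the positive definite case the solutions for all radii lie near a space of dimension $O(\log\kappa\,\log(1/\varepsilon))$, where $\kappa$ is the condition number. Their algorithm uses a factorization. We know of no earlier one-pass method that attains arbitrary accuracy for this subproblem with storage independent of the problem, nor of a lower bound on that storage.

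Our method lets the shifts of Wright and Holt coalesce, and moves them during the run. It stores two polynomials in $\mu=\lambda^2$ with vector coefficients, and truncates them about the current trust region multiplier. The multipliers are known to increase (Lukšan, Matonoha and Vlček [10]). The main new fact is a universal bound on how much they can still increase, which we express as a determinant inequality. Its proof uses the classical interpretation of a tridiagonal matrix as a loaded string (see Kac and Krein [9]).

The algorithm is described in Section 2. In Section 3 we prove the determinant inequality and deduce bounds for the error in the step, the predicted decrease and the residual. Section 4 contains the lower bound, and Section 5 some consequences and limitations. Exact arithmetic is assumed throughout.

## 2. Outline of the algorithm

### 2.1 Statement of the problem

Let $J\in\mathbf R^{m\times n}$ and $f\in\mathbf R^m$ be the Jacobian and the residual vector at the current point. Put $A=J^TJ$, $b=-J^Tf$ and $\beta=\|b\|$, and assume that $\beta>0$. No assumption is made on the rank of $J$. All norms are 2-norms. The decrease predicted for a step $y$ is

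$$Q(y)=\|f\|^2-\|f+Jy\|^2=2b^Ty-y^TAy .$$

The bidiagonalization underlying LSQR produces orthonormal vectors $v_1=b/\beta,v_2,\dots$. With $V_j=[v_1,\dots,v_j]$ and a suitable choice of signs,

$$AV_j=V_jT_j-\gamma_jv_{j+1}e_j^T. \tag{2.1}$$

Here $T_j$ is tridiagonal, with diagonal entries $a_1,\dots,a_j$ and off-diagonal entries $-\gamma_1,\dots,-\gamma_{j-1}<0$. The process ends if $\gamma_j=0$. Since the $v_i$ lie in the range of $J^T$, each $T_j$ is positive definite.

For $\mu\geqslant0$ we write

$$z_j(\mu)=\beta(T_j+\mu I)^{-1}e_1,\qquad \chi_j(\mu)=\det(T_j+\mu I),\qquad \Gamma_j=\beta\gamma_1\cdots\gamma_{j-1},$$

with $\chi_0=1$. Let $T_{i+1:j}$ be the principal submatrix on the indices $i+1,\dots,j$, an empty determinant being 1. By Cramer's rule,

$$z_j(\mu)_i=\Gamma_i\det(T_{i+1:j}+\mu I)/\chi_j(\mu)>0. \tag{2.2}$$

Given a radius $\Delta>0$, let $\mu_j$ be the least $\mu\geqslant0$ for which $\|z_j(\mu)\|\leqslant\Delta$. The vector

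$$s_k=V_kz_k(\mu_k)$$

maximizes $Q$ over the steps of length at most $\Delta$ in the range of $V_k$. It is the step computed in [4] and [8], and it solves the full trust region problem if $\gamma_k=0$. Our aim is to approximate $s_k$ while seeing each $v_j$ only once.

The first $j$ components of $z_{j+1}(\mu)$ equal $z_j(\mu)$ plus a positive multiple of $(T_j+\mu I)^{-1}e_j$, which is a positive vector. Hence $\|z_j(\mu)\|$ increases with $j$, and we recover the result of [10] that

$$0\leqslant\mu_1\leqslant\mu_2\leqslant\cdots. \tag{2.3}$$

### 2.2 The one-pass algorithm

Fix an integer $d\geqslant1$. For a polynomial $U$ of degree less than $d$, with scalar or vector coefficients, define

$$(M_jU)(\mu)=\mu U(\mu)-(\mu-\mu_j)^d\,U_{[d-1]},$$

where $U_{[d-1]}$ is the coefficient of $\mu^{d-1}$. Thus $M_j$ multiplies by $\mu$ and then drops the term of degree $d$ in the Taylor expansion about $\mu_j$. The algorithm is as follows.

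0: Set $Y_{-1}:=Y_0:=0$, $\gamma_0:=0$, $j:=1$.

1: Obtain $v_j$ and $T_j$ from the bidiagonalization, and find $\mu_j$ from $T_j$.

2: Set
$$Y_j:=a_jY_{j-1}+M_jY_{j-1}-\gamma_{j-1}^2Y_{j-2}+\Gamma_jv_j. \tag{2.4}$$

3: *If* the run is to continue *then* set $j:=j+1$ and go to 1.

4: Set $k:=j$.
*If* $\mu_k=0$ *then* return $\hat s_k:=Y_k(0)/\chi_k(0)$;
*else* return $\hat s_k:=\Delta\,Y_k(\mu_k)/\|Y_k(\mu_k)\|$.

The coefficient of $v_k$ in $Y_k$ is the constant $\Gamma_k$, so step 4 is well defined.

### 2.3 Implementation notes

Each $Y_j$ is a polynomial of degree less than $d$ with coefficients in $\mathbf R^n$, and it may overwrite $Y_{j-2}$. The algorithm therefore carries $p=2d$ vectors, as many as $d$ fixed values of $\lambda$ would require in [15]. Two further $n$-vectors suffice for the bidiagonalization.

Step 2 costs $O(dn)$ operations and no products with $J$ or $J^T$. The multiplier $\mu_j$ is found from a tridiagonal problem, as in [8] and [11], and $O(k)$ scalars are kept for this purpose.

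Any rule may be used in step 3. A natural one is the forcing test of [15], $\|r(s_k)\|\leqslant\eta\|J^Tf\|$, where

$$r(y)=(J^TJ+\mu_kI)y+J^Tf .$$

By (2.1), $\|r(s_k)\|=\gamma_kz_k(\mu_k)_k$, so the test can be made without forming $s_k$.

If $M_j$ were exact multiplication by $\mu$, then (2.4) would be the three-term recurrence for the numerators in (2.2), and we would have $Y_k(\mu)=\chi_k(\mu)V_kz_k(\mu)$. If $\mu_k=0$, then every $\mu_j$ is zero and the truncation does not affect values at zero. In that case $\hat s_k=s_k$.

## 3. Accuracy of the step

In this section $k$ is fixed and $\mu=\mu_k>0$, so that $\|s_k\|=\Delta$. We put

$$H=T_k+\mu I,\qquad \delta_j=1-\mu_j/\mu\in[0,1],\qquad D=\operatorname{diag}(\delta_1,\dots,\delta_k).$$

We first show that $\mu D$ is a small perturbation of $H$, in a sense that is uniform over all problems. We then express the truncation error in terms of this perturbation.

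### 3.1 The movement of the multipliers

Dividing $J$ and $f$ by $\sqrt\mu$ changes neither the $\delta_j$ nor the eigenvalues of $\mu H^{-1}D$. In the proofs of this subsection we may therefore take $\mu=1$. Let $H_j=T_j+I$, and define

$$\ell_j(t)=\frac{\Gamma_j^2}{\chi_{j-1}(t)\chi_j(t)},\qquad \ell_j=\ell_j(1),\qquad \phi_i=\frac{\chi_{i-1}(1)}{\Gamma_i},\qquad w_i=\phi_i^2 .$$

The formula for the inverse of a bordered matrix gives

$$H_j^{-1}=\begin{bmatrix}H_{j-1}^{-1}&0\\0&0\end{bmatrix}+\ell_j(\phi_1,\dots,\phi_j)^T(\phi_1,\dots,\phi_j). \tag{3.1}$$

The same formula at a general shift $t$ shows that

$$q_j(t):=\beta^2e_1^T(T_j+tI)^{-1}e_1=\sum_{i\leqslant j}\ell_i(t).$$

Summing (3.1) gives $H^{-1}=\Phi B\operatorname{diag}(\ell_j)B^T\Phi$, where $\Phi=\operatorname{diag}(\phi_i)$ and $B$ is the upper triangular matrix of ones. On inverting we find

$$h^T\Phi H\Phi h=\sum_{j=1}^k\frac{(h_j-h_{j+1})^2}{\ell_j}\qquad(h\in\mathbf R^k,\ h_{k+1}=0). \tag{3.2}$$

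Now let $\tau_j=\sum_{j<i\leqslant k}\ell_i$, so that $\tau_0>\tau_1>\dots>\tau_k=0$, and put

$$N(\tau)=\sum_{i=1}^kw_i(\tau_{i-1}-\tau)_+ .$$

The function $N$ is linear between consecutive $\tau_j$ and vanishes for $\tau\geqslant\tau_0$. Taking traces in (3.1) shows that $N_j:=N(\tau_j)=\operatorname{tr}H_j^{-1}$, with $N_0=0$.

**LEMMA 1.** *If $h$ is absolutely continuous on $[0,\infty)$ and $h(0)=0$, then*

$$\sum_{i=1}^kw_ih(\tau_{i-1})^2\leqslant\int_0^\infty h'(\tau)^2\,d\tau. \tag{3.3}$$

*Consequently, for $a>0$ and $v\geqslant0$,*

$$2\int_0^aN\,d\tau\leqslant a(2N(a)+1),\qquad N(ae^v)\geqslant N(a)-v. \tag{3.4}$$

PROOF. Put $h_i=h(\tau_{i-1})$ in (3.2). Since $H-I$ is positive definite, the left side of (3.2) is at least $\sum w_ih_i^2$. By the Cauchy-Schwarz inequality on each interval $[\tau_j,\tau_{j-1}]$, the right side is at most $\int h'^2$. This proves (3.3).

The choice $h(\tau)=\min(\tau,a)$ gives $\sum w_i\min(\tau_{i-1},a)^2\leqslant a$. This sum equals $2\int_0^a(N(\tau)-N(a))\,d\tau$, which yields the first part of (3.4). The sum is also at least $-a^2N'(a)$ wherever the derivative exists. Thus $-N'(a)\leqslant1/a$, and the second part follows by integration. □

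Define

$$Z(\tau)=\frac1\tau\int_\tau^\infty N^2 .$$

This function decreases continuously from $\infty$ to $0$ on $(0,\tau_0]$. Multiplying $f$ and $\Delta$ by $c>0$ leaves $T_k$, the $\mu_j$ and the $N_j$ unchanged, and multiplies each $\tau_j$ by $c^2$. We choose $c$ so that

$$Z(1)=\int_1^\infty N^2=1. \tag{3.5}$$

**LEMMA 2.** *With the normalization (3.5), $N(1)<3/2$ and*

$$\delta_j\leqslant\min(1,\tau_j)^{3/4},\qquad j=1,\dots,k.$$

PROOF. At $t=1$ we have

$$(\log\ell_j)'=-(N_{j-1}+N_j),\qquad (\log\ell_j)''=\operatorname{tr}H_{j-1}^{-2}+\operatorname{tr}H_j^{-2}\geqslant(N_j-N_{j-1})^2 .$$

The inequality holds because the rank-one term in (3.1) has norm $N_j-N_{j-1}$, which cannot exceed $\|H_j^{-1}\|$. Since $N$ is linear on $[\tau_j,\tau_{j-1}]$, it follows that

$$-\ell_j'(1)=2\int_{\tau_j}^{\tau_{j-1}}N,\qquad \ell_j''(1)\geqslant4\int_{\tau_j}^{\tau_{j-1}}N^2. \tag{3.6}$$

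The function $\|z_j(t)\|^2=-q_j'(t)$ is convex on $t\geqslant0$. Therefore

$$-q_k'(1)=\Delta^2\geqslant\|z_j(\mu_j)\|^2\geqslant-q_j'(1)+\delta_jq_j''(1).$$

Using (3.6) and then (3.4), we obtain for $j<k$

$$4\delta_j\int_{\tau_j}^\infty N^2\leqslant2\int_0^{\tau_j}N\leqslant\tau_j(2N_j+1),$$

that is,

$$\delta_j\leqslant\frac{2N_j+1}{4Z(\tau_j)}. \tag{3.7}$$

Next, write $\nu=N(\tau)$. By (3.4),

$$Z(\tau)=\int_0^\infty N(\tau e^v)^2e^v\,dv\geqslant\int_0^\nu(\nu-v)^2e^v\,dv\geqslant\frac{\nu^3}3+\frac{\nu^4}{12}+\frac{\nu^5}{60}.$$

In particular $N(1)^3\leqslant3$, so $N(1)<3/2$.

We claim that $2\nu+1\leqslant4Z(\tau)^{1/4}$ whenever $Z(\tau)\geqslant1$. This is clear if $\nu\leqslant3/2$. Otherwise $2\nu+1\leqslant8\nu/3$, while the inequality of the means gives

$$Z(\tau)\geqslant\left(\frac1{12}+\frac1{\sqrt{45}}\right)\nu^4\geqslant\left(\frac{2\nu}3\right)^4,$$

and the claim follows.

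If $j<k$ and $\tau_j\leqslant1$, then $Z(\tau_j)\geqslant1/\tau_j\geqslant1$ by (3.5). Hence (3.7) gives $\delta_j\leqslant Z(\tau_j)^{-3/4}\leqslant\tau_j^{3/4}$. The remaining cases hold because $\delta_j\leqslant1$ and $\delta_k=0$. □

We can now prove the inequality on which the method rests.

**THEOREM 3.** *For every $J$, $f$, $\Delta$ and $k$ with $\mu=\mu_k>0$, and every $x\geqslant0$,*

$$\det(H+x\mu D)\leqslant\exp\left(\sqrt{45x/2}\right)\det H. \tag{3.8}$$

*The same inequality holds for corresponding principal submatrices of $H$ and $D$.*

PROOF. Normalize as above, and put $\sigma_j=\delta_jw_j$. Let

$$g(\tau)=\tau^{1/2}\quad(\tau\leqslant1),\qquad g(\tau)=\tau^{7/5}\quad(\tau\geqslant1),\qquad g_j=g(\tau_{j-1}).$$

Since $g$ is increasing,

$$\sum_j\frac{\ell_j}{g_j}\leqslant\int_0^\infty\frac{d\tau}{g}=\frac92. \tag{3.9}$$

By Lemma 2 and $\tau_j<\tau_{j-1}$,

$$\sum_jg_j\sigma_j\leqslant\sum_jw_j\min(1,\tau_{j-1})^{5/4}+\sum_jw_j(\tau_{j-1}^{7/5}-1)_+ .$$

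The first sum is at most $25/16$, by (3.3) with $h=\min(1,\tau)^{5/8}$. By Taylor's formula about $\tau=1$, the second sum equals

$$\frac75N(1)+\frac{14}{25}\int_1^\infty\tau^{-3/5}N(\tau)\,d\tau .$$

The integral is at most $\sqrt5$, by (3.5) and the Cauchy-Schwarz inequality. Thus

$$\sum_jg_j\sigma_j\leqslant\frac{25}{16}+\frac{21}{10}+\frac{14\sqrt5}{25}<5. \tag{3.10}$$

Let $\Psi_j$ be the ratio of the leading minors of order $j$ of $H+xD$ and $H$, with $\Psi_0=1$. Put $G_j=(\Psi_j-\Psi_{j-1})/\ell_j$ and $G_0=0$.

By (3.2), the matrix $\Phi(H+xD)\Phi$ has off-diagonal entries $-1/\ell_j$ and diagonal entries $1/\ell_{j-1}+1/\ell_j+x\sigma_j$, the first term being absent for $j=1$. For $x=0$ its leading minors are $(\ell_1\cdots\ell_j)^{-1}$. The recurrence for tridiagonal determinants therefore reads

$$G_j=G_{j-1}+x\sigma_j\Psi_{j-1}.$$

In particular $R_j:=G_j/\Psi_j\geqslant0$. With $L_j=\log(\Psi_j/\Psi_{j-1})$, we have

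$$x\sigma_j+R_{j-1}-R_j=\frac{(\Psi_j-\Psi_{j-1})^2}{\ell_j\Psi_j\Psi_{j-1}}=\frac{4\sinh^2(L_j/2)}{\ell_j}\geqslant\frac{L_j^2}{\ell_j}.$$

Multiply by $g_j$ and sum over $j$. Since $R_0=0$ and the $g_j$ decrease, $\sum g_j(R_{j-1}-R_j)\leqslant0$. So (3.10) gives $\sum g_jL_j^2/\ell_j\leqslant5x$. By (3.9) and the Cauchy-Schwarz inequality,

$$(\log\Psi_k)^2=\Big(\sum_jL_j\Big)^2\leqslant45x/2,$$

which is (3.8).

Finally, $\Psi_k=\prod_i(1+x\theta_i)$, where the $\theta_i\geqslant0$ are the eigenvalues of the pencil $(D,H)$. By the minimax principle, the $i$th largest eigenvalue cannot increase on passing to principal submatrices. □

### 3.2 The effect of truncation

We return to the original scaling. For a set $S=\{j_1<\dots<j_l\}$ of iteration numbers, define

$$\omega(S)=\mu^{-l}\,(M_{j_l}\cdots M_{j_1}1)(\mu),\qquad \omega(\emptyset)=1.$$

Without truncation this quantity would always be 1.

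**LEMMA 4.** *For every $S$ and every $x>0$,*

$$0\leqslant1-\omega(S)\leqslant x^{-d}\prod_{j\in S}(1+x\delta_j).$$

PROOF. Put $c_i=\mu_{j_i}$, $U_0=1$ and $U_i=M_{j_i}U_{i-1}$. For $t\geqslant c_i$, let $\Omega_i(t)$ be the set of $\xi\in[0,t]^i$ such that, for each $i'\leqslant i$, fewer than $d$ of the numbers $\xi_1,\dots,\xi_{i'}$ exceed $c_{i'}$. We show by induction that $U_i(t)$ is the volume of $\Omega_i(t)$.

By the inductive hypothesis, $tU_{i-1}(t)$ is the volume of $\Omega_{i-1}(t)\times[0,t]$. By (2.3), the conditions defining this set do not distinguish between values larger than $c_i$. The part in which exactly $a$ coordinates exceed $c_i$ therefore has volume equal to a constant times $(t-c_i)^a$. These volumes are the terms of the Taylor expansion of $tU_{i-1}(t)$ about $c_i$, which has degree at most $d$. Removing the term with $a=d$ is the same as imposing the condition for $i'=i$. This completes the induction.

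Thus $1-\omega(S)$ is the probability that a uniformly distributed point of $[0,\mu]^l$ lies outside $\Omega_l(\mu)$. If it does, then by (2.3) at least $d$ of the events $\xi_i>c_i$ occur. These events are independent and have probabilities $\delta_{j_i}$. So $1-\omega(S)$ is at most the $d$th elementary symmetric function of the $\delta_j$, $j\in S$. This is the coefficient of $x^d$ in $\prod_{j\in S}(1+x\delta_j)$, and the result follows. □

For $0\leqslant i\leqslant k$ and $S\subseteq\{i+1,\dots,k\}$, let $C_i(S)>0$ be the principal minor of $T_k$ on the indices $\{i+1,\dots,k\}\setminus S$. Then

$$\det\big(T_{i+1:k}+\operatorname{diag}(\xi_{i+1},\dots,\xi_k)\big)=\sum_SC_i(S)\prod_{j\in S}\xi_j. \tag{3.11}$$

Let $\mathbf E_i$ denote the average over these sets $S$, with weights proportional to $\mu^{|S|}C_i(S)$.

For $S\subseteq\{1,\dots,k\}$, let $z^S\in\mathbf R^k$ be the undamped solution $z_{\min S-1}(0)$, padded with zeros. We take $z^\emptyset=z_k(0)$, and $z^S=0$ if $1\in S$. Finally, put $z=z_k(\mu)$, and define $\tilde z$ by

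$$Y_k(\mu)=\chi_k(\mu)V_k\tilde z .$$

In the rest of this section, subscripts on $z$ and $\tilde z$ denote components.

**LEMMA 5.** *We have $\tilde z_i=z_i\,\mathbf E_i[\omega(S)]$ for $1\leqslant i\leqslant k$. Moreover,*

$$z=\mathbf E_0[z^S],\qquad \tilde z=\mathbf E_0[\omega(S)z^S].$$

PROOF. Suppose first that each $M_j$ in (2.4) is replaced by a scalar $\xi_j$. By the recurrence for tridiagonal determinants, the coefficient of $v_i$ in $Y_k$ is then $\Gamma_i$ times (3.11).

Now (2.4) is linear, and $M_j$ acts only at step $j$. The true coefficient is therefore obtained by replacing each product $\xi_{j_1}\cdots\xi_{j_l}$ with $M_{j_l}\cdots M_{j_1}1$. Hence

$$\chi_k(\mu)\tilde z_i=\Gamma_i\sum_{S\subseteq\{i+1,\dots,k\}}C_i(S)\mu^{|S|}\omega(S).$$

By (2.2), the same formula with $\omega$ replaced by 1 gives $\chi_k(\mu)z_i$. This proves the first assertion.

Deleting the index $\min S$ splits $T_k$ into two diagonal blocks. Together with (2.2), this shows that $\Gamma_iC_i(S)=C_0(S)z^S_i$ for $S\subseteq\{i+1,\dots,k\}$. For all other $S$ we have $z_i^S=0$. The remaining assertions follow. □

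### 3.3 The error bounds

**THEOREM 6.** *Let $p=2d\geqslant14$ and $\varepsilon_p=(13/p)^p$. For every $J$ and $f$ with $J^Tf\neq0$, every $\Delta>0$, and every $k$ reached by the bidiagonalization, the step $\hat s_k$ has the same length as $s_k$ and satisfies*

(i) $\|\hat s_k-s_k\|\leqslant2\varepsilon_p\|s_k\|$,

(ii) $Q(\hat s_k)\geqslant(1-8\varepsilon_p^2)\,Q(s_k)$,

(iii) $\|r(\hat s_k)\|\leqslant(1+2\varepsilon_p)\|r(s_k)\|+\tfrac18p^2\varepsilon_p\|J^Tf\|$.

PROOF. The case $\mu_k=0$ was settled in Section 2.3, so let $\mu=\mu_k>0$. Write $\varepsilon=\varepsilon_p$, which is less than $1/2$, and take $x=2p^2/45$.

By (3.11) with $\xi_j=\mu(1+x\delta_j)$, and by Theorem 3,

$$\mathbf E_i\Big[\prod_{j\in S}(1+x\delta_j)\Big]\leqslant e^p .$$

Since $45e^2/2<13^2$, we have $x^{-d}e^p\leqslant\varepsilon$. Lemma 4 now gives

$$\mathbf E_i[1-\omega(S)]\leqslant\varepsilon\quad(i\geqslant0),\qquad \mathbf E_i[1-\omega(\{i\}\cup S)]\leqslant(1+x)\varepsilon\quad(i\geqslant1). \tag{3.12}$$

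Put $u=z-\tilde z$. By Lemma 5,

$$0\leqslant u_i\leqslant\varepsilon z_i. \tag{3.13}$$

Hence $\hat s_k=tV_k\tilde z$ with $1\leqslant t\leqslant(1-\varepsilon)^{-1}\leqslant1+2\varepsilon$. Each ratio $t\tilde z_i/z_i$ lies between $1-\varepsilon$ and $1+2\varepsilon$, which proves (i).

We next compute $T_ku$. If $\min S=i$, then $\beta e_1-T_kz^S=\rho_ie_i$, where $\rho_i>0$ depends only on $i$. For $S=\emptyset$ the left side is zero. Averaging, and using $\beta e_1-T_kz=\mu z$, we see that $\mu z_i$ is $\rho_i$ times the total weight in $\mathbf E_0$ of the sets with least element $i$. These sets have the form $\{i\}\cup S$ with $S\subseteq\{i+1,\dots,k\}$, and $C_0(\{i\}\cup S)=\chi_{i-1}(0)C_i(S)$.

Since $u=\mathbf E_0[(1-\omega(S))z^S]$, it follows from (3.12) that

$$T_ku=\varepsilon'\beta e_1-c,\qquad 0\leqslant\varepsilon'\leqslant\varepsilon,\qquad 0\leqslant c_i\leqslant(1+x)\varepsilon\mu z_i. \tag{3.14}$$

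To prove (ii), note that $Q(s_k)=\beta z_1+\mu\Delta^2$ and $z^THz=\beta z_1$. By (3.13) and (3.14),

$$u^THu\leqslant\varepsilon\beta u_1+\mu\|u\|^2\leqslant\varepsilon^2Q(s_k).$$

Both steps have length $\Delta$, and $z^THu=\beta u_1\geqslant0$. Therefore

$$\begin{aligned}Q(s_k)-Q(\hat s_k)&=(t\tilde z-z)^TH(t\tilde z-z)\\&\leqslant(t-1)^2z^THz+t^2u^THu\leqslant8\varepsilon^2Q(s_k).\end{aligned}$$

For (iii), equation (2.1) gives

$$r(\hat s_k)=V_k\big((t-1)\beta e_1-tHu\big)-t\gamma_k\tilde z_kv_{k+1}.$$

The last term has norm at most $(1+2\varepsilon)\|r(s_k)\|$. Since $\mu\|z\|\leqslant\beta$, relations (3.13) and (3.14) show that $\|Hu\|\leqslant(2+x)\varepsilon\beta$. The first term thus has norm at most $2(3+x)\varepsilon\beta$. Finally, $3+x\leqslant p^2/16$ for $p\geqslant14$. □

## 4. The storage that is necessary

### 4.1 Introduction

In this section we show that the factor $p^{-p}$ in Theorem 6 cannot be improved. The step $s_k$ is determined by $k$ products with $J^T$ and $k$ products with $J$. By a *one-pass method with $p$ vectors* we mean a deterministic procedure with the following properties.

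(a) It is given $\Delta$, $k$, the dimensions and the vector $f$.

(b) It creates vectors only by linear combination and by multiplication with $J$ or $J^T$. It may compute inner products and perform arbitrary calculations with scalars.

(c) It makes at most $k$ products with $J^T$.

(d) It holds at most $p$ vectors of length $n$ at any time, and returns one of them.

Products with $J$, and the storage of scalars and $m$-vectors, are unrestricted. The class includes the procedures which accumulate linear combinations of $v_1,\dots,v_k$ as LSQR delivers them. In particular, for given $k$, the algorithm of Section 2 is a one-pass method with $2d+2$ vectors.

### 4.2 A family of problems

Let $p\geqslant2$, and put $d=\lfloor p/2\rfloor+1$ and $k=2d+1$. Thus $p+2\leqslant k\leqslant p+3$. For $a,c>0$, consider the problem with $n=k$, $m=k+1$, $\Delta=\sqrt k$ and

$$f+Jy=(y_1-1,\ y_2-y_1,\ \dots,\ y_{k-1}-y_{k-2},\ ay_k-y_{k-1},\ cy_k)^T. \tag{4.1}$$

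Here $b=e_1$ and $V_k=I$, so $s_k$ is the exact trust region step. The matrix $T=T_{k-1}$ has diagonal entries 2 and off-diagonal entries $-1$, whatever $a$ and $c$ may be.

Let $\mathcal I=[1/(20k^2),\,1/(10k^2)]$. For $\mu\in\mathcal I$ and $1/4\leqslant h\leqslant1/2$, put

$$\xi(\mu,h)=(T+\mu I)^{-1}(e_1+he_{k-1})\in\mathbf R^{k-1}.$$

**LEMMA 7.** *For each such pair $(\mu,h)$ there are $a,c>0$ for which $\mu_k=\mu$ and the first $k-1$ components of $s_k$ are $\xi(\mu,h)$.*

PROOF. With $\xi_0=1$ and $\xi_k=h$, the components of $\xi$ satisfy

$$\xi_{i-1}-2\xi_i+\xi_{i+1}=\mu\xi_i,\qquad 1\leqslant i<k.$$

By the maximum principle, $0<\xi_i\leqslant1$. Hence $w=(k-\sum_{i=1}^{k-1}\xi_i^2)^{1/2}$ satisfies $1\leqslant w^2\leqslant k$.

The $k$ differences $\xi_{i-1}-\xi_i$ have mean $(1-h)/k$, and each exceeds the next by at most $\mu$. The last one therefore satisfies

$$\xi_{k-1}-h\geqslant\frac{1-h}k-\frac{\mu k}2\geqslant\frac9{20k}.$$

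It follows that $h(\xi_{k-1}-h)\geqslant9/(80k)>\mu w^2$. We may thus define

$$a=h/w,\qquad c^2=h(\xi_{k-1}-h)/w^2-\mu .$$

Substitution shows that $y=(\xi_1,\dots,\xi_{k-1},w)^T$ satisfies $(A+\mu I)y=e_1$. Since $\|y\|=\Delta$, we have $y=s_k$ and $\mu=\mu_k$. □

The next lemma shows that these vectors do not all lie close to one hyperplane.

**LEMMA 8.** *For every unit vector $\nu\in\mathbf R^{k-1}$,*

$$E:=\max_{\mu\in\mathcal I,\ 1/4\leqslant h\leqslant1/2}|\nu^T\xi(\mu,h)|\geqslant\frac1{80}(45k)^{-p}.$$

PROOF. The quantity $\nu^T\xi$ is affine in $h$. Extrapolating to $h=\pm1$ gives

$$|\nu^T(T+\mu I)^{-1}(e_1\pm e_{k-1})|\leqslant11E\qquad(\mu\in\mathcal I). \tag{4.2}$$

The eigenvalues of $T$ are $\theta_l=2-2\cos\alpha_l$, where $\alpha_l=l\pi/k$ and $1\leqslant l\leqslant2d$. The corresponding unit eigenvectors have components $\sqrt{2/k}\,\sin i\alpha_l$. Choose $l$ so that the component of $\nu$ along the $l$th eigenvector has modulus at least $k^{-1/2}$. Let $\Lambda$ consist of the $d$ indices with the same parity as $l$.

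Take the plus sign in (4.2) if $l$ is odd, and the minus sign if $l$ is even. The function in (4.2) then has the form

$$\sum_{i\in\Lambda}\frac{\zeta_i}{\theta_i+\mu}=\frac{U(\mu)}{\prod_{i\in\Lambda}(\theta_i+\mu)},\qquad |\zeta_l|\geqslant\frac{2\sqrt2\,\sin\alpha_l}k,$$

where $U$ is a polynomial of degree less than $d$.

At $\theta=2-2\cos\alpha$, the product $\prod_{i\in\Lambda}(\theta_i-\theta)$ equals $\sin(k\alpha/2)/\sin(\alpha/2)$ if $l$ is even, and $\cos(k\alpha/2)/\cos(\alpha/2)$ if $l$ is odd. Differentiating at $\alpha_l$ gives

$$\prod_{i\in\Lambda,\ i\neq l}|\theta_i-\theta_l|\geqslant\frac k{4\sin\alpha_l}.$$

Consequently $|U(-\theta_l)|\geqslant1/\sqrt2$.

On the other hand, (4.2) shows that $|U|\leqslant11\cdot5^dE$ on $\mathcal I$. This interval has half-length $1/(40k^2)$, and its midpoint is within distance 5 of $-\theta_l$. By the extremal property of the Chebyshev polynomials,

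$$1/\sqrt2\leqslant11\cdot5^dE\,(400k^2)^{d-1}\leqslant55E\,(45k)^{2d-2}.$$

Since $2d-2\leqslant p$, the result follows. □

### 4.3 The lower bound

**THEOREM 9.** *Let $p\geqslant2$ and $\epsilon=(45(p+3))^{-(p+2)}$. For every one-pass method with $p$ vectors there is a problem of the form (4.1) on which the returned vector $y$ satisfies*

$$\|y-s_k\|\geqslant\epsilon\|s_k\| .$$

*If $\|y\|\leqslant\Delta$, then also $Q(y)\leqslant(1-\epsilon^2)Q(s_k)$.*

PROOF. The matrix $J$ is lower bidiagonal and $f=-e_1$. By induction, before the $i$th product with $J^T$, all $n$-vectors are supported on the first $i-1$ coordinates and all $m$-vectors on the first $i$. The numbers $a$ and $c$ occur only in column $k$, in rows $k$ and $k+1$. The computation before the $k$th product with $J^T$ is therefore independent of $a$ and $c$. So are the first $k-1$ components of that product, if it is made.

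Afterwards, new $n$-vectors can only be linear combinations of the $p$ or fewer then held. Hence the first $k-1$ components of $y$ lie in a subspace of dimension at most $p$ which does not depend on $a$ and $c$. Since $p<k-1$, there is a unit vector $\nu\in\mathbf R^{k-1}$ orthogonal to this subspace.

Choose $(\mu,h)$ attaining the maximum in Lemma 8, and then choose $a$ and $c$ by Lemma 7. For this problem $\|y-s_k\|\geqslant E$. If $\|y\|\leqslant\Delta$, then

$$Q(s_k)-Q(y)=(y-s_k)^T(A+\mu I)(y-s_k)+\mu(\Delta^2-\|y\|^2)\geqslant\frac{E^2}{20k^2}.$$

Now $\|s_k\|=\sqrt k$ and $Q(s_k)\leqslant\|f\|^2=1$. By Lemma 8, both $E/\sqrt k$ and $E/(\sqrt{20}\,k)$ are at least $(45k)^{-p-2}\geqslant\epsilon$. □

In particular, no fixed number of vectors always gives $s_k$ exactly. Combining the two bounds answers the question posed in the introduction.

**COROLLARY 10.** *Let $p(\varepsilon)$ be the least number of vectors with which a one-pass method can guarantee $\|y-s_k\|\leqslant\varepsilon\|s_k\|$ for all $J$, $f$, $\Delta$ and $k$. Then*

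$$p(\varepsilon)=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

*If the requirement is instead that $\|y\|\leqslant\Delta$ and $Q(y)\geqslant(1-\varepsilon)Q(s_k)$, the least number is asymptotic to one half of this.*

PROOF. By Theorems 6 and 9, the best relative error that can be guaranteed with $p$ vectors is $\exp(-p\log p+O(p))$. The best relative loss in $Q$ is $\exp(-2p\log p+O(p))$. The assertions follow on solving for $p$. □

## 5. Discussion

Table 1 lists some values of the bounds in Theorem 6, rounded upwards. They apply to every problem and every number of iterations.

TABLE 1. Guaranteed accuracy with $p$ vectors besides those of the bidiagonalization.

| $p$ | 16 | 20 | 24 | 28 | 36 |
|---|---|---|---|---|---|
| Relative error in the step | 7.3(−2) | 3.7(−4) | 8.2(−7) | 9.4(−10) | 2.4(−16) |
| Relative loss in $Q$ | 1.1(−2) | 2.7(−7) | 1.4(−12) | 1.8(−18) | 1.2(−31) |

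Part (iii) of Theorem 6 shows that the forcing test of [15] survives the truncation. If $s_k$ passes it with forcing term $\eta\leqslant1$, then $\hat s_k$ passes it with forcing term $\eta+(2+p^2/8)\varepsilon_p$. The condition number does not enter here either.

The radius must be chosen before the run. To prepare for rejected steps, as Wright and Holt do with their sequence of damping parameters, one can carry a pair of polynomials for each of several radii. These share one bidiagonalization, and Theorem 6 applies to each.

Section 3 uses the rule for choosing $\mu_j$ only through (2.3) and the inequality $\|z_j(\mu_j)\|\leqslant\|z_k(\mu_k)\|$. Both hold if $\mu_j$ is instead defined by $\mu_j=\sigma\|z_j(\mu_j)\|^\alpha$ with $\sigma,\alpha>0$, because $\|z_j(\mu)\|$ increases with $j$ and decreases with $\mu$ (see also Cartis, Gould and Lange [3]). Theorem 6 therefore holds for these regularized least squares subproblems as well, with $\Delta$ replaced by $\|z_k(\mu_k)\|$ in step 4. The case $\alpha=1$ is cubic regularization.

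The positive definiteness of $T_k$ is used essentially, and we make no claim for indefinite models. The constants 13 and 45 have not been optimized. We have not analysed rounding errors or carried out numerical tests. A floating-point implementation would at least need to rescale the recurrence (2.4), and its stability remains to be studied.
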